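\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\st}{\xrightarrow{\ \mathcal{L}-s\ }}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A short proof of the central limit theorems\\ for the instantaneous volatility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $dX_t=a_tdt+\sigma_tdW_t$, where $\sigma$ is a semimartingale which may jump and may depend on $W$. Alvarez, Panloup, Pontier and Savy proved stable central limit theorems for the estimator of $\sigma_t^p$ given by a local power variation of $X$, when $p=2$ or $p\ge3$. We give a short proof of these theorems, under the same assumptions and in all their regimes. The $p$-th root of the estimator is a norm, so Minkowski's inequality lets us replace the volatility by its tangent at time $t$. What is left is a statement on independent Gaussian variables. The proof uses no localization, no It\^o formula and no martingale central limit theorem, and it extends the results to every $p>0$.
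\end{abstract}

\noindent\textit{AMS Classification}: Primary 60F05; Secondary 62M09, 91B70.

\section{Introduction}

The volatility of an asset cannot be observed, and has to be recovered from the increments of the price. We consider a log-price
\[
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s
\]
recorded with time step $\Delta_n$. To estimate $\sigma_t^p$, one averages the $p$-th powers of the normalized increments over a window $[t,t+h_n]$. Two errors compete. The sampling error has order $\sqrt{\Delta_n/h_n}$, and the movement of $\sigma$ across the window typically has order $\sqrt{h_n}$. At the best choice of $h_n$, both appear in the limit.

Rolling-window estimators were studied by Foster and Nelson \cite{FN}, and kernel versions in \cite{FW,Kr}. For a semimartingale volatility with jumps and leverage, Alvarez, Panloup, Pontier and Savy \cite{APPS} obtained stable central limit theorems which reach the best rate. Their proof localizes the coefficients, expands powers of $\sigma$, $X$ and $W$ by It\^o's formula, and applies a stable limit theorem for martingale arrays. Its bias estimates treat $p=2$, $2<p\le3$ and $p>3$ separately. For $p=2$, Jacod and Protter \cite[Section 13.3]{JP} prove a theorem which also allows jumps in $X$; see also \cite[Chapter 8]{AJ}, and \cite{FLW} for general kernels. That approach also rests on localization and on moment estimates for the terms of a decomposition of the error. We do not address jumps in $X$ or general kernels.

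Our aim is a simpler proof of the two theorems of \cite{APPS}. It has three steps.
\begin{enumerate}
\item On the window, the process driving $\sigma$ is uniformly close to its \emph{tangent}, obtained by freezing its coefficients at time $t$.
\item The $p$-th root of the estimator is an $\ell^p$ norm of the increments. By Minkowski's inequality, it hardly changes when this process is replaced by a step version of its tangent.
\item After this replacement, the estimator is an explicit function of i.i.d.\ Gaussian vectors and of variables known at time $t$. A first-order expansion and Lyapunov's theorem give the limit.
\end{enumerate}
The second step is the main saving: no conditional moment of an increment of $X$ has to be expanded. The first two steps only need bounds in probability, which Lenglart's inequality provides without any moment of $\sigma$. In the third, the two errors are asymptotically independent simply because $|x|^p$ is even. One expansion then gives all the regimes of both theorems.

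The tools are classical, and several of the ideas have precedents. Coupling a spot estimator with a function of the driving increments is the method of \cite{BLL,JLL}, and of \cite{YCL} for pure-jump prices. There the volatility is treated as constant, on windows short enough for its movement to be negligible. Keeping one more term is what lets us reach the optimal window and the longer ones. The approximation of a semimartingale by its tangent underlies small-time limit theorems such as those of \cite{GKPS}. The reverse martingale argument which makes the convergence stable is taken from \cite[Lemma 8]{APPS}, and is reproduced below.

Section \ref{sec2} gives the assumptions and the theorems, and Section \ref{sec3} proves them for $p>1$, which includes the whole range of \cite{APPS}. Section \ref{sec4} compares the resulting confidence intervals. The few lines needed for $0<p\le1$ are in the Appendix.

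\section{Setting and Main Results}\label{sec2}

Let $(\Omega,\F,(\F_t),\PP)$ satisfy the usual conditions and carry a two-dimensional $(\F_t)$-Brownian motion $B=(W,W')$. We suppose that $dX_t=a_tdt+\sigma_tdW_t$ with $a$ adapted and c\`adl\`ag. For $q\in[1,2]$, the assumptions of \cite{APPS} on $\sigma$ read as follows.

\begin{itemize}
\item[$\mathbf{(H^1_q)}$] We have $\sigma=|Y|$, where $Y$ is c\`adl\`ag, adapted, and
\[
dY_s=b_s\,ds+\eta(s)\cdot dB_s+\int_{|y|\le1}y\,(\mu-\nu)(ds,dy)+\int_{|y|>1}y\,\mu(ds,dy).
\]
Here $b$ and $\eta=(\eta_1,\eta_2)$ are adapted and c\`adl\`ag, and $\mu$ is the jump measure of $Y$. Its compensator is $\nu(ds,dy)=ds\,F_s(dy)$, and the predictable process $\int(1\wedge|y|^q)F_s(dy)$ is locally bounded.
\item[$\mathbf{(H^2_q)}$] For each $T>0$, almost surely,
$\displaystyle\sup_{s\le T}\int_{|y|\le\delta}|y|^qF_s(dy)\to0$ as $\delta\to0$.
\end{itemize}

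Variables $Z_n$ converge \emph{stably} to a variable $Z$ defined on an extension of the space, written $Z_n\st Z$, if $\E[\Phi f(Z_n)]\to\E[\Phi f(Z)]$ for all bounded $\F$-measurable $\Phi$ and all bounded continuous $f$. Throughout, $U$ is a standard Gaussian variable on an extension, independent of $\F$, and
\[
m_p=\E|U|^p,\qquad v_p=\frac{m_{2p}-m_p^2}{m_p^2}.
\]

Fix $t\ge0$ and positive sequences with $h_n\to0$, $t+h_n\le T$ and $r_n:=h_n/\Delta_n\to\infty$. The estimator of \cite{APPS} is
\[
\Sigma_n=\frac1{m_pr_n}\sum_{i=[t/\Delta_n]+1}^{[(t+h_n)/\Delta_n]}
\left|\frac{X_{i\Delta_n}-X_{(i-1)\Delta_n}}{\sqrt{\Delta_n}}\right|^p .
\]
In both theorems, \emph{either $p>1$, or $0<p\le1$ and $\sigma_t>0$ a.s.} We set
\[
\varphi_1=v_p\,\sigma_t^{2p},\qquad \varphi_2=\frac{p^2}{3}\,\sigma_t^{2p-2}\,|\eta(t)|^2 .
\]

\begin{theorem}\label{th1}
Assume $\mathbf{(H^1_2)}$ and $\mathbf{(H^2_2)}$.

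\noindent (i) If $h_n/\sqrt{\Delta_n}\to0$, then
\begin{equation}\label{clt}
\sqrt{r_n}\,(\Sigma_n-\sigma_t^p)\st\sqrt{\varphi_1}\,U .
\end{equation}
(ii) If $\sqrt{\Delta_n}/h_n\to\beta\in[0,\infty)$, then
\[
\frac1{\sqrt{h_n}}\,(\Sigma_n-\sigma_t^p)\st\sqrt{\beta^2\varphi_1+\varphi_2}\;U .
\]
\end{theorem}

When the volatility has no Brownian part, \eqref{clt} holds for longer windows.

\begin{theorem}\label{th2}
Assume $\mathbf{(H^1_q)}$, $\mathbf{(H^2_q)}$ and $\eta\equiv0$.

\noindent (i) If $1<q\le2$ and $h_n^{1/2+1/q}/\sqrt{\Delta_n}$ is bounded, then \eqref{clt} holds.

\noindent (ii) If $q=1$ and $h_n^3/\Delta_n\to0$, then \eqref{clt} holds.

\noindent (iii) If $q=1$, $h_n^3/\Delta_n\to\beta\in(0,\infty)$, and the limit
\[
c_t=b_t-\lim_{s\downarrow t}\int_{|y|\le1}y\,F_s(dy)
\]
exists a.s., then
\[
\sqrt{r_n}\,(\Sigma_n-\sigma_t^p)\st\sqrt{\varphi_1}\,U+\frac{\sqrt\beta}{2}\,p\,\sigma_t^{p-1}\sgn(Y_t)\,c_t .
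\]
\end{theorem}

\begin{remark}
These are Theorems 3 and 4 of the arXiv version of \cite{APPS}, with three differences.

(a) The powers allowed there are $p=2$ and $p\ge3$, and the drift is said to cause a bias when $2<p<3$. The theorems above show that it does not.

(b) In Theorem \ref{th2}(iii), the integral is assumed there to be c\`agl\`ad in $s$. We only use its right limit at $t$.

(c) The bias in Theorem \ref{th2}(iii) is printed there with $\beta$ in place of $\sqrt\beta$, and without $\sgn(Y_t)$. Both corrections are necessary. Take $a=0$, $Y_s=1+s$, $p=2$, $t=0$ and $r_n$ an integer. Then $\E\Sigma_n=1+h_n+h_n^2/3$ and $r_n\operatorname{Var}\Sigma_n$ is bounded, so the limit law has mean $\lim\sqrt{r_n}\,h_n=\sqrt\beta$. Moreover, replacing $Y$ by $-Y$ changes the sign of $c_t$ and leaves $X$ unchanged.
\end{remark}

\section{Proofs}\label{sec3}

In this section $p>1$, and we drop the index $n$ from $\Delta$, $h$ and $r$. We prove both theorems at once, taking $q=2$ for Theorem \ref{th1}. Thus we always have
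\begin{equation}\label{alt}
q=2\quad\text{or}\quad\eta\equiv0 .
\end{equation}
Let $\eps=\sqrt h$ in Theorem \ref{th1}(ii), and $\eps=r^{-1/2}$ in the other cases. Then $\eps\to0$, and the conditions on the window give in every case
\begin{equation}\label{rates}
r^{-1/2}+h^{1/q}=O(\eps),\qquad\text{hence}\qquad r^{-1}+\sqrt\Delta=o(\eps),
\end{equation}
because $\sqrt\Delta=\sqrt h\,r^{-1/2}$. We call Theorem \ref{th2}(iii) the \emph{critical case}, and set $c=c_t$ in that case. In all other cases we set $c=0$ and note that $h=o(\eps)$. The variable $c$ is $\F_t$-measurable, since the filtration is right-continuous.

\subsection{Decomposition of the error}

The tangent of $Y$ at time $t$ is $Y_t+L$, where
\[
L_s=c\,(s-t)+\eta(t)\cdot(B_s-B_t),\qquad s\ge t .
\]
Let $t_0<\dots<t_k$ be the multiples of $\Delta$ in $(t,t+h]$, and let $t_{-1}=t_0-\Delta$. Then $|k-r|\le2$, and we take $n$ large enough that $k\ge1$. Put $x_j=(X_{t_j}-X_{t_{j-1}})/\sqrt\Delta$ for $0\le j\le k$, so that $\Sigma_n=(m_pr)^{-1}\sum_{j=0}^k|x_j|^p$. From now on, sums run over $1\le j\le k$. For these $j$, define
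\begin{gather*}
\gamma_j=(\xi_j,\xi_j')=\frac{B_{t_j}-B_{t_{j-1}}}{\sqrt\Delta},\qquad w_j=\frac{|\xi_j|^p}{m_p},\\
\ell_j=L_{t_{j-1}}-L_{t_0},\qquad \bar x_j=|Y_t+\ell_j|\,\xi_j .
\end{gather*}
The $\gamma_j$ are independent standard Gaussian vectors, and $\E w_j=1$, $\operatorname{Var}w_j=v_p$. Write $\|u\|_\alpha=(k^{-1}\sum|u_j|^\alpha)^{1/\alpha}$ and $g(y)=|y|^p$. Since $\|\bar x\|_p^p/m_p=k^{-1}\sum g(Y_t+\ell_j)w_j$, we have the identity
\begin{equation}\label{dec}
\Sigma_n-\sigma_t^p=G_n+\Lambda_1+\Lambda_2+\Lambda_3+\Lambda_4,
\end{equation}
where
\begin{align*}
G_n&=\frac{\sigma_t^p}{k}\sum(w_j-1)+\frac{g'(Y_t)}{k}\sum\ell_j,\\
\Lambda_1&=\frac{g'(Y_t)}{k}\sum\ell_j(w_j-1),\\
\Lambda_2&=\frac1k\sum\big(g(Y_t+\ell_j)-g(Y_t)-g'(Y_t)\ell_j\big)w_j,\\
\Lambda_3&=\frac{\|x\|_p^p-\|\bar x\|_p^p}{m_p},\qquad\qquad
\Lambda_4=\Sigma_n-\frac{\|x\|_p^p}{m_p}.
\end{align*}

\subsection{Preliminary Lemmas}

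We use two standard inequalities. The first is that of Burkholder, Davis and Gundy (BDG) \cite[Theorem 26.12]{Ka}. For $\alpha\ge1$, a local martingale $N$ with $N_0=0$ and a bounded stopping time $\tau$, it gives $\E|N_\tau|^\alpha\le C_\alpha\E\big[[N]_\tau^{\alpha/2}\big]$.

The second is Lenglart's \cite[Lemma I.3.30]{JS}. Let $Z\ge0$ be adapted and c\`adl\`ag, and let $A$ be adapted, continuous and nondecreasing with $A_0=0$. We say that $A$ \emph{dominates} $Z$ if $\E Z_\tau\le\E A_\tau$ for all bounded stopping times $\tau$. In that case, for all $s,u,v>0$,
\begin{equation}\label{leng}
\PP\Big(\sup_{[0,s]}Z\ge u\Big)\le\frac vu+\PP(A_s\ge v).
\end{equation}
In particular, if $A^n$ dominates $Z^n$ and $A^n_{s_n}$ is $\OP(u_n)$ or $\oP(u_n)$, then so is $Z^n_{s_n}$.

\begin{lemma}\label{tangent}
$R_n:=\sup_{t\le s\le t+h}|Y_s-Y_t-L_s|=\oP(\eps)$.
\end{lemma}

\begin{proof}
For $0<\delta\le1$, put
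\[
f_\delta(u)=\int_{|y|\le\delta}|y|^qF_u(dy),\qquad
\kappa_\delta=\limsup_n\,\eps^{-q}\int_t^{t+h}f_\delta(u)\,du .
\]
Since $h=O(\eps^q)$, Assumption $\mathbf{(H^2_q)}$ gives $\kappa_\delta\to0$ a.s.\ as $\delta\to0$.

Fix $\delta$. The path of $Y$ is c\`adl\`ag, so for $n\ge n_0(\omega)$ it has no jump larger than $\delta$ in $(t,t+h]$. For such $n$ and $t\le s\le t+h$,
\[
Y_s-Y_t-L_s=\int_t^s(b^\delta_u-c)\,du+N_s,
\]
where $b_u^\delta=b_u-\int_{\delta<|y|\le1}y\,F_u(dy)$ and $N$ is the local martingale, null up to time $t$, given by
\[
N_s=\int_t^s(\eta(u)-\eta(t))\cdot dB_u+\int_t^s\!\int_{|y|\le\delta}y\,(\mu-\nu)(du,dy).
\]

For the drift, we have a.s.
\[
\limsup_n\,\eps^{-1}\int_t^{t+h}|b_u^\delta-c|\,du\le\kappa_\delta .
\]
Indeed, outside the critical case, the path of $b^\delta$ is bounded on $[t,T]$ and $h=o(\eps)$. In the critical case, $q=1$ and $|b^\delta_u-c|\le|b_u^0-c|+f_\delta(u)$, where $b_u^0\to c$ as $u\downarrow t$.

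For the martingale, \eqref{alt} and the subadditivity of $z\mapsto z^{q/2}$ give
\[
[N]_s^{q/2}\le\int_t^s|\eta(u)-\eta(t)|^2du+\int_t^s\!\int_{|y|\le\delta}|y|^q\mu(du,dy).
\]
By BDG, $|N|^q$ is therefore dominated by $C_qA$, where
\[
A_s=\int_t^{s\vee t}\big(|\eta(u)-\eta(t)|^2+f_\delta(u)\big)du .
\]
As $\eta$ is right-continuous, $\limsup_n\eps^{-q}A_{t+h}=\kappa_\delta$ a.s.

Let $\theta,\lambda>0$. Apply \eqref{leng} with $u=(\theta\eps)^q$ and $v=C_q\lambda\eps^q$, and then Fatou's lemma:
\[
\limsup_n\PP(R_n\ge2\theta\eps)\le\PP(\kappa_\delta\ge\theta)+C_q\lambda\theta^{-q}+\PP(\kappa_\delta\ge\lambda).
\]
Let $\delta\to0$, and then $\lambda\to0$.
\end{proof}

\begin{lemma}\label{incr}
For every $\alpha\ge2$, $\|x-\bar x\|_\alpha=\oP(\eps)$. Moreover, $x_0=\OP(1)$.
\end{lemma}

\begin{proof}
Let $H_s=\sigma_s-|Y_t+\ell_j|$ for $t_{j-1}\le s<t_j$ and $1\le j\le k$, and let $H_s=0$ for other $s$. This process is adapted and c\`adl\`ag, and
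\[
x_j-\bar x_j=\frac1{\sqrt\Delta}\int_{t_{j-1}}^{t_j}a_u\,du+e_j(t_k),\qquad
e_j(s)=\frac1{\sqrt\Delta}\int_{t_{j-1}\wedge s}^{t_j\wedge s}H_u\,dW_u .
\]
The first term is at most $\sqrt\Delta\sup_{[0,T]}|a|=o(\eps)$ in absolute value. By BDG and H\"older's inequality, for a bounded stopping time $\tau$,
\[
\E|e_j(\tau)|^\alpha\le\frac{C_\alpha}{\Delta}\,\E\int_{t_{j-1}\wedge\tau}^{t_j\wedge\tau}|H_u|^\alpha du .
\]
Hence $\|e(s)\|_\alpha^\alpha$ is dominated by $C_\alpha(k\Delta)^{-1}\int_0^s|H_u|^\alpha du$. By \eqref{leng}, it suffices to show that the mean of $|H|^\alpha$ over $[t_0,t_k]$ is $\oP(\eps^\alpha)$.

For $t_{j-1}\le s<t_j$, put $D_s=(B_s-B_{t_{j-1}})+(B_{t_0}-B_t)$. Then
\[
|H_s|\le|Y_s-Y_t-\ell_j|\le R_n+|L_s-\ell_j|\le R_n+2|c|\Delta+|\eta(t)|\,|D_s| .
\]
Since $\E|D_s|^\alpha=O(\Delta^{\alpha/2})$ uniformly in $s$, the mean of $|D|^\alpha$ over $[t_0,t_k]$ is $\OP(\Delta^{\alpha/2})$. Lemma \ref{tangent} and \eqref{rates} now give the first assertion.

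The same domination, applied to $\sigma$ on $[t_{-1},t_0]$ with $\alpha=2$, gives $x_0=\OP(1)$, because the paths of $a$ and $\sigma$ are bounded on $[0,T]$.
\end{proof}

\subsection{The CLT for the main term}

Set
\[
U_n=\frac1{\sqrt k}\sum(w_j-1),\qquad V_n=\frac1{\sqrt k}\sum\Big(1-\frac jk\Big)\gamma_j .
\]
Since $\ell_j=c(j-1)\Delta+\sqrt\Delta\,\eta(t)\cdot(\gamma_1+\dots+\gamma_{j-1})$, we can write
\begin{equation}\label{main}
G_n=\frac{\sigma_t^p}{\sqrt k}\,U_n+\sqrt{k\Delta}\;g'(Y_t)\,\eta(t)\cdot V_n+\frac{(k-1)\Delta}{2}\,g'(Y_t)\,c .
\end{equation}

\begin{proposition}\label{gauss}
Let $(U,V)$ be a standard Gaussian vector in $\R\times\R^2$, independent of $\F$. For every $\F$-measurable random vector $\Theta$, the triple $(\Theta,U_n,V_n)$ converges in law to $(\Theta,\sqrt{v_p}\,U,V/\sqrt3)$.
\end{proposition}

\begin{proof}
The vectors $\big(w_j-1,(1-j/k)\gamma_j\big)$ are independent and centered, with uniformly bounded third moments. Their covariance matrices are diagonal, because $w_j$ is an even function of $\gamma_j$. As $k^{-1}\sum(1-j/k)^2\to1/3$, Lyapunov's theorem shows that $(U_n,V_n)$ converges in law to $(\sqrt{v_p}\,U,V/\sqrt3)$.

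Let $\Phi=e^{iu\cdot\Theta}$ and $\Psi_n=e^{iv\cdot(U_n,V_n)}$ for fixed vectors $u,v$. The variable $\Psi_n$ is $\F_{t+h}$-measurable and independent of $\F_t$. Hence
\[
\big|\E[\Phi\Psi_n]-\E\Phi\;\E\Psi_n\big|
=\Big|\E\big[\big(\E[\Phi\,|\,\F_{t+h}]-\E[\Phi\,|\,\F_t]\big)\Psi_n\big]\Big| .
\]
This tends to $0$, since $\E[\Phi\,|\,\F_{t+h}]\to\E[\Phi\,|\,\F_t]$ in $L^1$ by the reverse martingale theorem and the right-continuity of the filtration. So the joint characteristic functions converge to the required product.
\end{proof}

\subsection{The remainder terms}

\begin{proposition}\label{rem}
Each of $\Lambda_1,\dots,\Lambda_4$ is $\oP(\eps)$.
\end{proposition}

\begin{proof}
The mean $\bar w=k^{-1}\sum w_j$ has expectation $1$, so it is $\OP(1)$. By Brownian scaling, \eqref{alt} and \eqref{rates},
\[
\ell^*:=\max_j|\ell_j|\le|c|\,h+|\eta(t)|\,\OP(\sqrt h)=\OP(\eps).
\]

\emph{The term $\Lambda_1$.} The variable $w_j-1$ is centered and independent of $\F_{t_{j-1}}$. So both
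\[
\frac1k\sum(j-1)\Delta\,(w_j-1)\qquad\text{and}\qquad\frac1k\sum(B_{t_{j-1}}-B_{t_0})(w_j-1)
\]
have orthogonal terms, and second moments $O(h/k)=O(\Delta)$. Multiplying them by $g'(Y_t)c$ and $g'(Y_t)\eta(t)$, we get $\Lambda_1=\OP(\sqrt\Delta)=\oP(\eps)$.

\emph{The term $\Lambda_2$.} Since $g$ is differentiable at $Y_t$, there is a random nondecreasing function $\rho$, with $\rho(0+)=0$, such that
$|g(Y_t+u)-g(Y_t)-g'(Y_t)u|\le|u|\,\rho(|u|)$. Thus $|\Lambda_2|\le\ell^*\rho(\ell^*)\,\bar w=\oP(\eps)$.

\emph{The term $\Lambda_3$.} We have $\|\bar x\|_p^p\le m_p(\sigma_t+\ell^*)^p\,\bar w=\OP(1)$. By the inequalities of Minkowski and Jensen, and Lemma \ref{incr},
\[
\big|\,\|x\|_p-\|\bar x\|_p\big|\le\|x-\bar x\|_p\le\|x-\bar x\|_{p\vee2}=\oP(\eps).
\]
Since $g$ is Lipschitz on bounded sets, $\Lambda_3=\oP(\eps)$.

\emph{The term $\Lambda_4$.} The previous step gives $\|x\|_p^p=\OP(1)$. With Lemma \ref{incr} and $|k-r|\le2$,
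\[
m_p\Lambda_4=\frac{|x_0|^p+(k-r)\|x\|_p^p}{r}=\OP(1/r)=\oP(\eps).\qedhere
\]
\end{proof}

\subsection{Proof of the main theorems}

By \eqref{dec} and Proposition \ref{rem}, $\eps^{-1}(\Sigma_n-\sigma_t^p)=\eps^{-1}G_n+\oP(1)$. Since $k\sim r$, the three deterministic factors in \eqref{main}, divided by $\eps$, are equivalent to
\[
\frac1{\eps\sqrt r},\qquad\frac{\sqrt h}{\eps},\qquad\frac h{2\eps}.
\]
Apply Proposition \ref{gauss} with $\Theta=\big(\Phi,\sigma_t^p,g'(Y_t)\eta(t),g'(Y_t)c\big)$, where $\Phi$ is any bounded $\F$-measurable variable. Slutsky's lemma gives
\[
\frac{\Sigma_n-\sigma_t^p}{\eps}\st\lambda_1\sqrt{v_p}\,\sigma_t^p\,U+\frac{\lambda_2}{\sqrt3}\,g'(Y_t)\,\eta(t)\cdot V+\lambda_3\,g'(Y_t)\,c,
\]
where the $\lambda_i$ are the limits of the three factors. A dash below marks a term of \eqref{main} which vanishes identically, because $\eta\equiv0$ or $c=0$.
\begin{center}
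\begin{tabular}{l|ccc}
 & $\lambda_1$ & $\lambda_2$ & $\lambda_3$\\ \hline
Theorem \ref{th1}(i) & $1$ & $0$ & --\\
Theorem \ref{th1}(ii) & $\beta$ & $1$ & --\\
Theorem \ref{th2}(i), (ii) & $1$ & -- & --\\
Theorem \ref{th2}(iii) & $1$ & -- & $\sqrt\beta/2$
\end{tabular}
\end{center}
Finally, $g'(Y_t)=p\,\sigma_t^{p-1}\sgn(Y_t)$. So, given $\F$, the first two terms of the limit are independent centered Gaussian variables, with variances $\lambda_1^2\varphi_1$ and $\lambda_2^2\varphi_2$. This proves Theorems \ref{th1} and \ref{th2} for $p>1$.\qed

\section{Asymptotic confidence interval}\label{sec4}

Suppose that $\sigma_t>0$ a.s.\ and that \eqref{clt} holds. As the convergence is stable, $\sqrt{r_n}\,(\Sigma_n/\sigma_t^p-1)$ tends in law to $\mathcal N(0,v_p)$. For $z>0$, the interval
\[
\left[\Big(\frac{\Sigma_n}{1+z\sqrt{v_p/r_n}}\Big)^{1/p},\ \Big(\frac{\Sigma_n}{1-z\sqrt{v_p/r_n}}\Big)^{1/p}\right]
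\]
therefore contains $\sigma_t$ with probability tending to $\PP(|U|\le z)$. This is the interval of \cite[Section 4]{APPS}, now available for all $p>0$. Its relative length is equivalent to $2z\sqrt{v_p}/(p\sqrt{r_n})$.

The choice $p=2$ recommended in \cite{APPS} remains the best one in this larger range. Indeed, $\operatorname{Cov}(|U|^p,U^2)=m_{p+2}-m_p=p\,m_p$ and $\operatorname{Var}(U^2)=2$. The Cauchy--Schwarz inequality then gives $v_p/p^2\ge1/2$, with equality only for $p=2$. This is the Cram\'er--Rao bound for a Gaussian scale parameter.

\section{Appendix: the powers $0<p\le1$}

Let $0<p\le1$ and $\sigma_t>0$ a.s. Then $g$ is still differentiable at $Y_t$, and the only part of Section \ref{sec3} to be changed is the proof that $\Lambda_3=\oP(\eps)$. As is usual for small powers (see \cite{Ja}), we use negative Gaussian moments.

For $v\ge0$ we have $|v^p-1|\le|v-1|$. Hence, a.s.\ on the event $\{\ell^*\le\sigma_t/2\}$, whose probability tends to $1$,
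\[
\big||x_j|^p-|\bar x_j|^p\big|\le|\bar x_j|^{p-1}|x_j-\bar x_j|\le(\sigma_t/2)^{p-1}|\xi_j|^{p-1}|x_j-\bar x_j| .
\]
Choose $\alpha\ge2$ with $\alpha p>1$, and let $\alpha'=\alpha/(\alpha-1)$. On the same event, H\"older's inequality gives
\[
m_p|\Lambda_3|\le(\sigma_t/2)^{p-1}\Big(\frac1k\sum|\xi_j|^{(p-1)\alpha'}\Big)^{1/\alpha'}\|x-\bar x\|_\alpha .
\]
Since $(1-p)\alpha'<1$, the mean in brackets has a finite expectation which does not depend on $n$. Lemma \ref{incr} yields $\Lambda_3=\oP(\eps)$. The bound $\|\bar x\|_p^p=\OP(1)$ is unchanged, so $\|x\|_p^p=\OP(1)$ as well, and the rest of the proof applies.\qed

\end{document}
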